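# An approximate description of quantum states with optimal variance for $k$-body observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paini and Kalev describe an $N$-qubit state by $M$ snapshots, from which an expectation value is estimated with variance at most the square of a seminorm divided by $M$. We determine the best variance attainable for observables that are arbitrary sums of $k$-body terms. Among all procedures that measure one copy at a time, and for large enough $N$, the optimal worst-case variance is $(1+o(1))\,3^k\Vert O\Vert_\infty^2/M$ as $M\to\infty$. A general $k$-body observable therefore costs no more than a Pauli monomial of weight $k$, whatever its number of terms. The procedure stores at most $5N$ bits per snapshot and does not need to know the observable. It is adaptive and measures the qubits of a copy jointly. We show that a change of measurement is necessary: the original estimator, and every unbiased estimator based on random Pauli bases, can have variance $4^{k-o(k)}/M$, and no unbiased nonadaptive procedure does better than $3.06^k/M$ for large $k$ and $N$.

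## I. Introduction

A density matrix of $N$ qubits has exponentially many entries, but the quantities we want from it are usually expectation values of sums of few-body terms. Paini and Kalev [1, 2] proposed to replace it with a list of $M$ snapshots, each obtained by measuring every qubit of one copy along a uniformly random direction. For an observable $O=\sum_Pa_PP$, expanded on Pauli monomials, they evaluate an unbiased estimator $R[O]$ on each snapshot. Their main result is

$$\mathrm{Var}(R[O])\leqslant\Vert O\Vert_{\rm PK}^2=\sum_{P,Q\neq\mathbb 1}3^{r_{PQ}}\Delta_{PQ}|a_P||a_Q|. \tag{1}$$

Here $r_{PQ}$ counts the qubits on which both monomials act, and $\Delta_{PQ}$ is 1 if they agree on those qubits and 0 otherwise.

Let $|P|$ be the weight of $P$. We call $O$ *$k$-body* if $a_P=0$ whenever $|P|>k$, with no restriction on the number or the arrangement of the terms. For a single monomial of weight $k$, Eq. (1) gives $3^k$. For a sum it can give much more. If $O$ is proportional to $\sum_{i<j}\pm\sigma_{z,i}\sigma_{z,j}$, with random signs and operator norm $\Vert O\Vert_\infty=1$, the right side of (1) typically grows at least linearly in $N$.

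Later work has refined (1) in several ways. Huang, Kueng and Preskill [3] proved the bound $4^k\Vert O\Vert_\infty^2$ for observables supported on $k$ qubits, and $3^k\Vert O\Vert_\infty^2$ for tensor products. Sums with a bounded number of terms per qubit are treated in [4]. The variance can be reduced by optimising the estimator for a given measurement [5–7], or by adapting the measurement numerically [8]. Chen, Gong and Zhou [9] expressed the high-precision cost of adaptive single-copy procedures as an optimisation of the Fisher information over states and measurements, and tight bounds for lists of Pauli monomials are given in [10]. Joint measurements on many copies are more powerful when the observables are listed in advance [11, 12], and we do not consider them. To our knowledge, the optimal single-copy variance for general $k$-body observables was not known, even in its exponential rate.

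We show that it is exactly $3^k\Vert O\Vert_\infty^2$ per copy, to leading order in $M$. We also show that the rate $3^k$ cannot be reached by any sharper analysis, or any other unbiased processing, of the snapshots of [1] or [3]. The improvement has a price. Our measurements are in general entangled across the qubits of a copy, and we make no claim that they can be computed or implemented efficiently. The worst-case bounds also contain a term of order $M^{-2}$, which we give explicitly.

The framework is the following. A *single-copy procedure* measures $M$ copies of a state $\rho$ in turn. The positive operator-valued measure (POVM) $E_t$ used on copy $t$ may depend on the earlier outcomes $s_1,\ldots,s_{t-1}$. If it does not, the procedure is *nonadaptive*. The procedures we construct come with estimators $R_t[O]$, linear in $O$, such that

$$\sum_sR_t[O](s)\,E_t(s)=O \tag{2}$$

for every observable. As in [1], the estimate of $\langle O\rangle=\mathrm{Tr}[\rho O]$ is the average

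$$O_M=\frac1M\sum_{t=1}^MR_t[O](s_t). \tag{3}$$

By (2), each term has mean $\langle O\rangle$ conditionally on the past. Hence $O_M$ is unbiased and

$$\mathrm{Var}(O_M)\leqslant\frac1{M^2}\,\mathbb E\sum_{t=1}^MR_t[O](s_t)^2. \tag{4}$$

Section II bounds the second moment when the measurement is tuned to the state, and Section III removes the need to know the state. Section IV examines nonadaptive procedures. The proofs are in the appendices.

## II. Tomography with a reference state

### A. The measurement

Let $\tau=2^{-N}\mathrm{Tr}$. Fix $0<\lambda<1$ and put $y=3/\lambda^2$. Let $u=(\vec u_1,\ldots,\vec u_N)$, where each $\vec u_i$ is one of the six signed coordinate axes, and define

$$\Pi(u)=\bigotimes_{i=1}^N(\mathbb 1+\lambda\,\vec u_i\cdot\vec\sigma),\qquad K(u)=\bigotimes_{i=1}^N\Big(\mathbb 1+\frac3\lambda\,\vec u_i\cdot\vec\sigma\Big). \tag{5}$$

Let $\mathcal D$ be the depolarising map $\mathcal D(P)=y^{-|P|}P$, so that $\mathcal D(K(u))=\Pi(u)$. The six axes have mean zero and second moments $\delta_{\alpha\beta}/3$. Therefore, for every operator $A$,

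$$6^{-N}\sum_u\tau[A\,\Pi(u)]\,\Pi(u)=\mathcal D(A). \tag{6}$$

For a nonzero operator $G\succeq0$ we set

$$g(u)=\tau[G\,\Pi(u)],\qquad X=\mathcal D(G),\qquad J_G(A)=\tfrac12(XA+AX). \tag{7}$$

Each $\Pi(u)$ is positive definite, so $g(u)>0$, and $X$ is positive definite by (6). The map $J_G$ is self-adjoint for the trace inner product. Its inverse

$$J_G^{-1}(A)=2\int_0^\infty e^{-tX}Ae^{-tX}\,dt \tag{8}$$

preserves positivity. Our measurement and estimator are

$$E_G(u)=6^{-N}g(u)\,J_G^{-1}(\Pi(u)),\qquad R_G[O](u)=\frac{\tau[K(u)\,J_G(O)]}{g(u)}. \tag{9}$$

The operators $E_G(u)$ are positive, and (6) gives

$$\sum_uE_G(u)=J_G^{-1}(X)=\mathbb 1,\qquad\sum_uR_G[O](u)E_G(u)=J_G^{-1}\mathcal D\mathcal D^{-1}J_G(O)=O. \tag{10}$$

Thus $E_G$ is a POVM, and $R_G$ is unbiased for all observables and all states. Neither changes when $G$ is rescaled. For $G=\mathbb 1$ and $\lambda\to1$ we recover the estimator of [1], evaluated on random Pauli bases.

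The POVM $E_G$ is a variant of the pretty good measurement [13]. The usual normalisation by $X^{-1/2}$ is replaced with the map that defines the symmetric logarithmic derivative [14].

### B. The variance

Given a reference state $\rho_0$, we choose $G$ to solve

$$\tfrac12\big(\mathcal D(G)\,G+G\,\mathcal D(G)\big)=2^N\rho_0. \tag{11}$$

This is a symmetrised operator form of Sinkhorn's scaling equation [15, 16].

**Proposition 1.** *For every state $\rho_0$, Eq. (11) has a solution $G\succeq0$. For this $G$, every $k$ and every $k$-body observable $O$,*

$$\sum_u\mathrm{Tr}[\rho_0E_G(u)]\,R_G[O](u)^2\leqslant y^k\Vert O\Vert_\infty^2. \tag{12}$$

The proof, in Appendix A, uses the norm

$$\Vert A\Vert_y^2=\tau[A^\dagger\mathcal D^{-1}(A)]=\sum_Py^{|P|}\,|\tau[PA]|^2. \tag{13}$$

For $y=3$, and apart from the identity term, this is the quantity proposed in [1] as an approximation of the variance for random states. Equation (11) makes the left side of (12) exactly equal to $\Vert J_G(O)\Vert_y^2$, and it also gives $\Vert X\Vert_y=1$. We then show that multiplication by a $k$-body observable increases the norm (13) by a factor of at most $y^{k/2}\Vert O\Vert_\infty$. This is the reason for using (8): the estimator involves only the one-sided products $OX$ and $XO$.

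We will also need a bound on the values of the estimator that is independent of $N$ and $G$. It is proved in Appendix B.

**Proposition 2.** *Let $3/4\leqslant\lambda<1$. For every nonzero $G\succeq0$, every $u$ and every $k$-body observable $O$,*

$$|R_G[O](u)|\leqslant\Big(\frac{13}{1-\lambda}\Big)^k\Vert O\Vert_\infty. \tag{14}$$

## III. The approximate quantum state

We now turn to an unknown state. Let $\mathcal B_k$ be the set of $k$-body observables with $\Vert O\Vert_\infty\leqslant1$. It is the unit ball of a real space of dimension $D=\sum_{j\leqslant k}3^j\binom Nj$.

**Theorem 1.** *Let $N\geqslant k\geqslant1$ and $0<\eta<1$, and put*

$$V=(1+\eta)\,3^k,\qquad L=(52k/\eta)^k.$$

*In each of the following cases there is a single-copy procedure of the form (2), (3), with snapshots of at most $5N$ bits, for which the stated bounds hold for every state $\rho$ and every $M$.*

*(a) Given a probability distribution $w$ on $\mathcal B_k$, one fixed POVM achieves*

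$$\mathbb E_{O\sim w}\mathrm{Var}(O_M)\leqslant\frac VM. \tag{15}$$

*(b) Given $m$ observables in $\mathcal B_k$, each of them satisfies*

$$\mathrm{Var}(O_M)\leqslant\frac{(1+\eta)V}{M}+\frac{2L^2\ln m}{\eta M^2}. \tag{16}$$

*For $\eta=1/2$ and $\Lambda=\ln(4m/\delta)$, with probability at least $1-\delta$ all of them satisfy*

$$|O_M-\langle O\rangle|\leqslant\frac52\sqrt{\frac{V\Lambda}M}+\frac{4L\Lambda}M. \tag{17}$$

*(c) Given only $N$, $k$ and $\eta$, every $O\in\mathcal B_k$ satisfies*

$$\mathrm{Var}(O_M)\leqslant\frac1{(1-\eta)^2}\Big[\frac{(1+\eta)V}{M}+\frac{2L^2D\ln(3/\eta)}{\eta M^2}\Big]. \tag{18}$$

The proof is in Appendix C. Part (a) follows from Proposition 1 by the minimax theorem, a standard step also used in [11]. Parts (b) and (c) apply the multiplicative weights method [17] to the observables: each copy is measured with the POVM of part (a), for a distribution that favours the observables whose estimators have so far taken large values. The state is never reconstructed. Since each POVM is a function of the earlier outcomes, the list of snapshots is all that has to be stored.

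Parts (a) and (b) do not depend on $N$ at all. In particular, (17) estimates $m$ observables to precision $\varepsilon$ with

$$M=O\Big(\Big(\frac{3^k}{\varepsilon^2}+\frac{(104k)^k}{\varepsilon}\Big)\ln\frac{2m}\delta\Big) \tag{19}$$

copies. Part (c) is the counterpart of (1), because the description is built without knowing the observable. There, $N$ enters only the term of order $M^{-2}$, and polynomially for fixed $k$. As $R_G[\mathbb 1]=1$, the seminorm that replaces $\Vert O\Vert_{\rm PK}$ to leading order is

$$3^{k/2}\min_{c\in\mathbb R}\Vert O-c\mathbb 1\Vert_\infty. \tag{20}$$

For particular observables $\Vert O\Vert_{\rm PK}$ can be smaller than (20). Over $\mathcal B_k$, however, the constant $3^k$ cannot be lowered in any part of Theorem 1.

**Theorem 2.** *Let $N\geqslant(3^k-1)/2$. There are $3^k$ Pauli monomials of weight $k$ with the following properties. For every single-copy procedure with unbiased estimates, their average variance in the maximally mixed state is at least $3^k/M$. For arbitrary estimates, their largest mean squared error over all states is at least $(1-o(1))3^k/M$ as $M\to\infty$, uniformly over procedures.*

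This lower bound combines known ingredients: the ternary tree of anticommuting monomials [18], the use of anticommutation in single-copy lower bounds [10], and a Fisher information argument in the manner of Gill and Massar [19]. We give the proof in Appendix D because the exact constant matters. Letting $\eta\to0$ after $M\to\infty$ in (18), we obtain, for $N\geqslant(3^k-1)/2$,

$$\lim_{M\to\infty}M\,\inf\ \sup_{\rho,\ O\in\mathcal B_k}\mathbb E\,(O_M-\langle O\rangle)^2=3^k. \tag{21}$$

The infimum is over all single-copy procedures that do not depend on $O$, and over all rules for computing $O_M$ from the outcomes.

## IV. Is a fixed measurement enough?

It is not. Equation (15) shows that a fixed POVM reaches $3^k$ on average over observables, but in the worst case the rate is strictly larger.

**Theorem 3.** *For all sufficiently large $k$ the following hold, for every $M$.*

*(a) If $N\geqslant k^5$, there is $O\in\mathcal B_k$ for which the estimate of [1] has variance at least $4^k/(k^8M)$ in the state $|0\cdots0\rangle$. The same holds for every unbiased estimate computed from $M$ measurements in uniformly random Pauli bases.*

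*(b) If $N$ is sufficiently large in terms of $k$, then for every nonadaptive single-copy procedure there are a product state and an $O\in\mathcal B_k$ for which every unbiased estimate has variance at least $3.06^k/M$.*

Here unbiased means unbiased for all states. Part (b) includes the random directions of [1] with any unbiased post-processing, as well as entangled POVMs. For $M=1$ it also shows that the second term of (18) cannot simply be omitted.

The observables are constructed in Appendix E. Each is a sum of spin-exchange terms with random signs, multiplied by a polynomial in the magnetisation. Exchange terms are small on strongly polarised states, so the polynomial can be large there without increasing the operator norm. The statistical noise of the exchange terms does not decrease in the same proportion.

## V. Conclusions and outlook

We have constructed an approximate quantum state whose leading-order variance for every $k$-body observable is at most $3^k\Vert O\Vert_\infty^2/M$, up to a factor arbitrarily close to one, and we have shown that this constant is optimal for single-copy procedures. It is exponentially smaller in $k$ than the worst-case constant of every unbiased nonadaptive procedure. The description keeps the linear storage and the averaging rule of [1], but gives up its single-qubit measurements.

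Several questions remain open. We do not know the true size of the second-order terms in (16) and (18), nor whether the second term of (19) is needed. The exact rate for nonadaptive procedures is also undetermined. Finally, it would be useful to identify reference states for which Eq. (11) can be solved, and $E_G$ implemented, efficiently.

## References

[1] M. Paini and A. Kalev, *An approximate description of quantum states*, arXiv:1910.10543.

[2] M. Paini, A. Kalev, D. Padilha and B. Ruck, *Estimating expectation values using approximate quantum states*, arXiv:2011.04754.

[3] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[4] L. Zambrano, *Classical shadows for non-iid quantum sources*, arXiv:2603.05137.

[5] L. Innocenti et al., *Shadow tomography on general measurement frames*, arXiv:2301.13229.

[6] L. E. Fischer, T. Dao, I. Tavernelli and F. Tacchino, *Dual frame optimization for informationally complete quantum measurements*, arXiv:2401.18071.

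[7] A. Caprotti, J. Morris and B. Dakić, *Post-processing optimization and optimal bounds for non-adaptive shadow tomography*, arXiv:2601.16266.

[8] G. García-Pérez et al., PRX Quantum **2**, 040342 (2021).

[9] Senrui Chen, W. Gong and S. Zhou, *Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach*, arXiv:2602.04952.

[10] Sitan Chen, W. Gong and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, FOCS 2024.

[11] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.

[12] F. G. Jeronimo, Q. Huang and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[13] P. Hausladen and W. K. Wootters, J. Mod. Opt. **41**, 2385 (1994).

[14] C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).

[15] R. Sinkhorn, Ann. Math. Statist. **35**, 876 (1964).

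[16] T. T. Georgiou and M. Pavon, J. Math. Phys. **56**, 033301 (2015).

[17] Y. Freund and R. E. Schapire, J. Comput. Syst. Sci. **55**, 119 (1997).

[18] Z. Jiang, A. Kalev, W. Mruczkiewicz and H. Neven, Quantum **4**, 276 (2020).

[19] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[20] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[21] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[22] G. Szegő, *Orthogonal Polynomials* (American Mathematical Society, 1975).

[23] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. **8**, 1 (2015), Theorem 4.1.1.

[24] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016).

## Appendices

### A. The variance in the reference state

We prove Proposition 1.

*Solution of (11).* The map

$$G\mapsto\frac{J_G^{-1}(\rho_0)}{\mathrm{Tr}\,J_G^{-1}(\rho_0)}$$

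is continuous on the density matrices, because $\mathcal D(G)$ is always positive definite. By (8) it sends density matrices to density matrices. Brouwer's theorem gives a fixed point, so $\rho_0=c\,J_G(G)$ with $c>0$. The expression $J_G(G)$ is quadratic in $G$. Rescaling $G$ therefore gives $J_G(G)=2^N\rho_0$, which is (11).

*The second moment.* Since $J_G^{-1}$ is self-adjoint and $J_G^{-1}(\rho_0)=2^{-N}G$,

$$\mathrm{Tr}[\rho_0E_G(u)]=6^{-N}g(u)\,\tau[G\,\Pi(u)]=6^{-N}g(u)^2.$$

Put $A=\mathcal D^{-1}J_G(O)$, so that $R_G[O](u)=\tau[A\Pi(u)]/g(u)$. The factors $g(u)$ cancel. By (6), the left side of (12) equals

$$6^{-N}\sum_u\tau[A\Pi(u)]^2=\tau[A\,\mathcal D(A)]=\Vert J_G(O)\Vert_y^2\leqslant\Vert OX\Vert_y^2. \tag{22}$$

The last step uses the triangle inequality and $XO=(OX)^\dagger$. Moreover,

$$\Vert X\Vert_y^2=\tau[XG]=\tau[J_G(G)]=1. \tag{23}$$

*Multiplication by a $k$-body observable.* We use an analytic conjugation of the Combes–Thomas type [20]. Equip the operators with the inner product $\tau[A^\dagger B]$, for which the Pauli monomials are orthonormal. Define the linear maps $\Omega_z(P)=z^{|P|}P$ and $\mathcal L(A)=OA$. The norm of $\mathcal L$ is $\Vert O\Vert_\infty$. Consider

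$$\Psi(z)=z^k\,\Omega_{1/z}\,\mathcal L\,\Omega_z.$$

Its matrix element from $Q$ to $P$ is $z^{k+|Q|-|P|}\tau[POQ]$. Since $O$ is $k$-body, this vanishes unless $|P|\leqslant|Q|+k$. Hence $\Psi$ is a polynomial in $z$.

For $|z|=1$ the map $\Omega_z$ is unitary, so $\Vert\Psi(z)\Vert\leqslant\Vert O\Vert_\infty$. By the maximum principle the same bound holds at $z=y^{-1/2}$. Applying $\Psi(y^{-1/2})$ to $\Omega_{\sqrt y}(X)$ gives

$$\Vert OX\Vert_y\leqslant y^{k/2}\Vert O\Vert_\infty\Vert X\Vert_y. \tag{24}$$

Equations (22)–(24) prove (12). ∎

### B. The range of the estimator

We prove Proposition 2. Fix $u$, omit it from the notation, and define

$$\mathcal T(A)=\Pi^{-1/2}\,\mathcal D(KA)\,\Pi^{-1/2}.$$

The numerator in (9) is

$$\mathrm{Re}\,\tau[KO\,\mathcal D(G)]=\mathrm{Re}\,\tau[\mathcal D(KO)\,G]=\mathrm{Re}\,\tau\big[\mathcal T(O)\,\Pi^{1/2}G\,\Pi^{1/2}\big].$$

The operator $\Pi^{1/2}G\Pi^{1/2}$ is positive, with normalised trace $g(u)$. Therefore $|R_G[O](u)|\leqslant\Vert\mathcal T(O)\Vert_\infty$.

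The map $\mathcal T$ is a tensor product of single-qubit maps $\mathcal T_i$ with $\mathcal T_i(\mathbb 1)=\mathbb 1$. Choose the $z$ axis of qubit $i$ along $\vec u_i$, and put $\kappa=3/\lambda\leqslant4$. Direct calculation gives

$$\mathcal T_i(\sigma_z)=\mathrm{diag}\Big(\frac{\kappa+1/y}{1+\lambda},\frac{\kappa-1/y}{1-\lambda}\Big),\qquad\Vert\mathcal T_i(\sigma_x)\Vert_\infty=\Vert\mathcal T_i(\sigma_y)\Vert_\infty=\frac{1+\kappa}{y\sqrt{1-\lambda^2}}.$$

For $\lambda\geqslant3/4$, the first operator has norm at most $4/(1-\lambda)$, and the other two norms are at most $1/(1-\lambda)$. Thus

$$\sum_{\alpha}\Vert\mathcal T_i(\sigma_\alpha)\Vert_\infty\leqslant\frac6{1-\lambda}. \tag{25}$$

We now reach $\mathcal T$ by polynomial extrapolation from completely positive maps. Write $\mathcal T_i(\sigma_\alpha)=A_\alpha+\mathrm iB_\alpha$ with $A_\alpha,B_\alpha$ Hermitian. Let $z_0=13/(1-\lambda)$ and

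$$a(z)=\frac{z+1/z}{z_0+1/z_0},\qquad b(z)=\mathrm i\,\frac{z-1/z}{z_0-1/z_0}.$$

Define unital maps by $\mathcal T_{i,z}(\sigma_\alpha)=a(z)A_\alpha+b(z)B_\alpha$. At $z=z_0$ they equal $\mathcal T_i$.

For $|z|=1$ the numbers $a,b$ are real, and $\sqrt{a^2+b^2}\leqslant2/(z_0-1/z_0)\leqslant(1-\lambda)/6$. The operator $aA_\alpha+bB_\alpha$ is the Hermitian part of $(a-\mathrm ib)\mathcal T_i(\sigma_\alpha)$. By (25), $\sum_\alpha\Vert\mathcal T_{i,z}(\sigma_\alpha)\Vert_\infty\leqslant1$. The Choi matrix

$$\tfrac12\Big(\mathbb 1+\sum_\alpha\sigma_\alpha^{\mathsf T}\otimes\mathcal T_{i,z}(\sigma_\alpha)\Big)$$

is then positive. Hence $\mathcal T_z=\bigotimes_i\mathcal T_{i,z}$ is unital and completely positive, and $\Vert\mathcal T_z(O)\Vert_\infty\leqslant\Vert O\Vert_\infty$ on the unit circle.

Since $O$ is $k$-body, $z^{-k}\mathcal T_z(O)$ is a polynomial in $1/z$. The maximum principle gives $\Vert\mathcal T(O)\Vert_\infty\leqslant z_0^k\Vert O\Vert_\infty$, which proves (14). ∎

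### C. Unknown states

We prove Theorem 1. Take $\lambda=1-\eta/(4k)$. Then $y^k\leqslant3^k/(1-\eta/2)\leqslant V$, and Proposition 2 gives $|R_G[O]|\leqslant L$ for $O\in\mathcal B_k$.

*Part (a).* For a density matrix $G$ let

$$S_G=\mathbb E_{O\sim w}\sum_uR_G[O](u)^2E_G(u).$$

This Hermitian matrix is continuous in $G$, so the convex hull $\mathcal C$ of all the $S_G$ is compact. By Proposition 1, for every state $\rho$ some $S\in\mathcal C$ satisfies $\mathrm{Tr}[\rho S]\leqslant V$. The minimax theorem for a bilinear function on two compact convex sets gives one $S\in\mathcal C$ with $\mathrm{Tr}[\rho S]\leqslant V$ for all $\rho$.

By Carathéodory's theorem, $S=\sum_j\pi_jS_{G_j}$ is a convex combination of at most $4^N+1$ terms. Use the POVM $\pi_jE_{G_j}(u)$, with outcome $s=(j,u)$ and estimator $R_{G_j}[O](u)$. It satisfies (2) and has at most $(4^N+1)6^N\leqslant2^{5N}$ outcomes. In every state,

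$$\mathbb E_{O\sim w}\,\mathbb E_{(j,u)}\,R_{G_j}[O](u)^2\leqslant V. \tag{26}$$

With (4), this proves (15). We fix one such POVM for each $w$.

*Part (b).* Write $F_t(O)=R_t[O](s_t)$. For the $m$ observables define

$$W_t(O)=(1+\eta)^{\sum_{t'<t}F_{t'}(O)^2/L^2},\qquad Z_t=\sum_OW_t(O).$$

Measure copy $t$ with the POVM of part (a) for $w_t=W_t/Z_t$. For $0\leqslant x\leqslant1$ we have $(1+\eta)^x\leqslant1+\eta x$. Thus (26) gives

$$\mathbb E[Z_{t+1}\mid s_1,\ldots,s_{t-1}]\leqslant Z_t\,(1+\eta V/L^2).$$

Let $Q=\max_O\sum_{t\leqslant M}F_t(O)^2$. Since $Z_1=m$,

$$\mathbb E\,(1+\eta)^{Q/L^2}\leqslant\mathbb E\,Z_{M+1}\leqslant m\,e^{\eta VM/L^2}. \tag{27}$$

Jensen's inequality and $\ln(1+\eta)\geqslant\eta/(1+\eta)$ give $\mathbb EQ\leqslant(1+\eta)VM+2L^2\ln m/\eta$. With (4), this proves (16).

Now take $\eta=1/2$. By (27) and Markov's inequality, $Q\leqslant\frac32VM+4L^2\Lambda$ except with probability $\delta/2$. Fix $0<\theta\leqslant1/(2L)$. The inequality $e^{x-x^2}\leqslant1+x$, valid for $|x|\leqslant1/2$, shows that for either sign

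$$\exp\big(\pm\theta(F_t(O)-\langle O\rangle)-\theta^2F_t(O)^2\big)$$

has conditional mean at most 1. The product over $t$ therefore has mean at most 1. We apply Markov's inequality to these $2m$ products. Except with probability $\delta/2$, all the observables satisfy

$$M|O_M-\langle O\rangle|\leqslant\theta Q+\Lambda/\theta.$$

The choice $\theta=\min\{1/(2L),\sqrt{\Lambda/(VM)}\}$ gives (17).

*Part (c).* By the usual volume comparison, $\mathcal B_k$ contains an $\eta$-net for the operator norm with $m\leqslant(3/\eta)^D$ elements. Run the procedure of part (b) for this net. The estimate $O_M$ is defined for all $O$ and is linear in $O$, so its standard deviation is a seminorm of $O$. Let $\Sigma$ and $\Sigma_0$ be the maxima of this seminorm on $\mathcal B_k$ and on the net. The triangle inequality gives $\Sigma\leqslant\Sigma_0+\eta\Sigma$. Bounding $\Sigma_0^2$ with (16) proves (18). ∎

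### D. Optimality

We prove Theorem 2. Place a qubit at each of the $(3^k-1)/2$ internal vertices of a complete ternary tree of depth $k$. Label the three edges below each vertex with the three Pauli operators of its qubit. Each path from the root to a leaf defines a monomial $P$ of weight $k$. Two such monomials differ at the vertex where the paths split, agree above it and have disjoint supports below it. They therefore anticommute.

It follows that $(\sum_P\theta_PP)^2=|\theta|^2\mathbb 1$ for real $\theta$. Hence

$$\rho_\theta=2^{-N}\Big(\mathbb 1+\sum_P\theta_PP\Big)$$

is a state for $|\theta|<1$, with $\langle P\rangle=\theta_P$. Also, for every state $\omega$, the vector $b(\omega)=(\mathrm{Tr}[\omega P])_P$ has length at most 1.

Any POVM can be written as

$$E(ds)=2^N\omega_s\,\nu(ds), \tag{28}$$

with states $\omega_s$ and a probability measure $\nu$. In the state $\rho_\theta$ the outcome has density $1+\theta\cdot b(\omega_s)$ with respect to $\nu$. Its Fisher information matrix has trace

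$$\int\frac{|b(\omega_s)|^2}{1+\theta\cdot b(\omega_s)}\,\nu(ds)\leqslant\frac1{1-|\theta|}.$$

By the chain rule, the Fisher information $I(\theta)$ of any single-copy procedure has trace at most $M/(1-|\theta|)$. For unbiased estimates at $\theta=0$, the Cramér–Rao inequality bounds the variance for $P$ from below by $1/I_{PP}(0)$. By convexity, the average over $P$ is at least $3^k/M$.

For arbitrary estimates, fix $0<\delta<1$. Give $\theta$ a prior supported in $|\theta|\leqslant\delta$, with independent coordinates sharing a smooth, compactly supported density of finite Fisher information $I_0$. The van Trees inequality [21] states that the mean squared error for $\theta_P$, averaged over the prior, is at least $1/(\mathbb EI_{PP}(\theta)+I_0)$. For some $P$ we have $\mathbb EI_{PP}\leqslant3^{-k}M/(1-\delta)$. Letting $M\to\infty$ and then $\delta\to0$ completes the proof. ∎

### E. Fixed measurements

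We prove Theorem 3. It suffices to treat $k$ divisible by 40: rounding $k$ down loses a constant factor, which the bounds below absorb.

*The Cramér–Rao bound.* Let $\rho$ be a state and $\Delta$ a traceless Hermitian operator. For a given POVM, let $p$ and $\dot p$ be the densities that the Born rule assigns to $\rho$ and $\Delta$. Suppose that $\dot p=0$ wherever $p=0$, and put $I=\int_{p>0}\dot p^2/p$. Unbiasedness is a polynomial identity in the state, so it can be differentiated in the direction $\Delta$, even when $\rho$ is pure. The Cauchy–Schwarz inequality then gives, for any unbiased estimate from $M$ copies,

$$\mathrm{Var}(O_M)\geqslant\frac{\mathrm{Tr}[O\Delta]^2}{M\,I}. \tag{29}$$

For a nonadaptive procedure with several POVMs, $I$ is the average of their informations.

*The polynomial.* We will use the two choices

$$\text{(a)}\quad h=3k/8,\ r=1;\qquad\qquad\text{(b)}\quad h=2k/5,\ r=9/10.$$

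Put $\ell=k-h$ and $d=k-2h$. With $P_\ell$ the Legendre polynomial, let

$$q(x)=\sqrt{\frac{(\ell-h)!}{(\ell+h)!}}\;P_\ell^{(h)}(x).$$

This is a Gegenbauer polynomial of degree $d$ [22]. The addition theorem for Legendre polynomials, and the value $P_\ell^{(h)}(1)=(\ell+h)!/(2^hh!(\ell-h)!)$, give

$$(1-x^2)^hq(x)^2\leqslant1\ \text{ on }[-1,1],\qquad q(1)^2=\binom k{2h}\binom{2h}h4^{-h}\geqslant\frac1{k+1}\binom k{2h}. \tag{30}$$

The zeros $x_1,\ldots,x_d$ are symmetric about 0. They are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_j}$, where

$$4\beta_j=1-\frac{4h^2-1}{4(j+h)^2-1},\qquad1\leqslant j<d.$$

In both cases $h\geqslant\ell/2$, which implies $4\beta_j\leqslant1-h^2/\ell^2$. The monic multiple of $q$ is $x^d-\frac{d(d-1)}{2(2\ell-1)}x^{d-2}+\cdots$. These two facts give

$$x_j^2\leqslant1-\frac{h^2}{\ell^2},\qquad\frac1d\sum_jx_j^2=\frac{d-1}{2\ell-1}\leqslant\frac d{2\ell}. \tag{31}$$

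The first bound is $16/25$ in case (a) and $5/9$ in case (b). Thus $r-x_j>1/10$ in both cases.

*The observable.* We work on $n=k^5$ qubits. For disjoint sets $A,B$ of $h$ qubits each, let $T_{AB}$ act as $|0\rangle\langle1|$ on each qubit of $A$ and as $|1\rangle\langle0|$ on each qubit of $B$. The number of ordered pairs $(A,B)$ is

$$\Gamma=\frac{n!}{h!^2(n-2h)!}=(1-o(1))\frac{n^{2h}}{h!^2}.$$

Let $\bar Z=n^{-1}\sum_i\sigma_{z,i}$. For signs $\epsilon_{AB}=\epsilon_{BA}$ define

$$O=\sum_{(A,B)}\epsilon_{AB}\,T_{AB}\,q(\bar Z).$$

Since $T_{AB}^\dagger=T_{BA}$ and $T_{AB}$ commutes with $\bar Z$, this is a $k$-body observable.

For Hermitian matrices $H_j$ of dimension $2^n$ and independent uniform signs, the matrix Khintchine inequality [23] states that

$$\mathbb E\Big\Vert\sum_j\epsilon_jH_j\Big\Vert_\infty\leqslant\Big(2\ln(2^{n+1})\,\Big\Vert\sum_jH_j^2\Big\Vert_\infty\Big)^{1/2}.$$

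We apply it to the matrices $(T_{AB}+T_{BA})q(\bar Z)$, indexed by unordered pairs. The sum of their squares is diagonal. On a bit string with $n_0$ zeros and $n_1$ ones, and with $x=(n_0-n_1)/n$, it equals

$$\binom{n_0}h\binom{n_1}hq(x)^2\leqslant\frac{(n/2)^{2h}}{h!^2}(1-x^2)^hq(x)^2.$$

By (30) we can fix the signs so that

$$\Vert O\Vert_\infty^2\leqslant2(n+1)\ln2\;\frac{(n/2)^{2h}}{h!^2}. \tag{32}$$

*The state and its perturbation.* Let $\varrho=(\mathbb 1+r\sigma_z)/2$, $\rho=\varrho^{\otimes n}$ and

$$\Delta=\sum_{(A,B)}\epsilon_{AB}\,T_{AB}\otimes\varrho^{\otimes(n-2h)},$$

where the factors $\varrho$ act outside $A\cup B$. In $\mathrm{Tr}[O\Delta]$ the pair $(A,B)$ contributes only together with $(B,A)$. Hence $\mathrm{Tr}[O\Delta]=\Gamma\,\mathbb E\,q(\xi)$, where $n\xi$ is a sum of $n-2h$ independent signs of mean $r$.

We have $q(\xi)/q(r)=\prod_j\big(1+\frac{\xi-r}{r-x_j}\big)$. This ratio is $1+o(1)$ when $|\xi-r|\leqslant k^{-3/2}$, and its modulus never exceeds $20^k$. By Hoeffding's inequality, $|\xi-r|>k^{-3/2}$ has probability at most $2e^{-k^2/8}$. Therefore

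$$\mathrm{Tr}[O\Delta]=(1+o(1))\,\Gamma\,q(r). \tag{33}$$

Now measure each qubit with the POVM $(\mathbb 1+\vec u\cdot\vec\sigma)\,\mu(d\vec u)$, where $\mu$ is uniform on the six axes in case (a) and on the sphere in case (b). Then $p=\prod_i(1+ru_{i,z})$ and

$$\dot p=\sum_{(A,B)}\epsilon_{AB}\prod_{i\in A}(u_{i,x}+\mathrm iu_{i,y})\prod_{i\in B}(u_{i,x}-\mathrm iu_{i,y})\prod_{i\notin A\cup B}(1+ru_{i,z}).$$

This vanishes wherever $p$ does. The measure $\mu$ is invariant under a quarter turn about the $z$ axis, so distinct terms are orthogonal for the weight $1/p$. Thus

$$I=\Gamma\gamma^{2h},\qquad\gamma=\int_{ru_z>-1}\frac{u_x^2+u_y^2}{1+ru_z}\,\mu(d\vec u).$$

Combining this with (32) and (33), we obtain for large $k$

$$\frac{\mathrm{Tr}[O\Delta]^2}{I\,\Vert O\Vert_\infty^2}\geqslant\frac{(2/\gamma)^{2h}\,q(r)^2}{2n}. \tag{34}$$

*Part (a).* Here $\gamma=2/3$. By (30) and $\binom k{3k/4}3^{3k/4}\geqslant4^k/(k+1)$, the right side of (34) is at least $4^k/(2k^5(k+1)^2)$. With (29), this proves the claim for Pauli bases. Further qubits in the state $|0\rangle$ change neither $I$ nor $\mathrm{Tr}[O\Delta]$.

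The estimator of [1] is $\tau[O\bigotimes_i(\mathbb 1+3\vec u_i\cdot\vec\sigma)]$, where $\vec u_i$ is the measured direction multiplied by the outcome. Its variance involves moments of degree at most three in each $\vec u_i$. These agree for the sphere and for the six axes, so the same lower bound applies.

*Part (b), random directions.* Here

$$\gamma=\frac1{r^2}\Big(1-\frac{1-r^2}r\,\mathrm{artanh}\,r\Big)=0.85086\ldots,$$

so $2/\gamma>2.35$. By the symmetry of the zeros,

$$\frac{q(r)^2}{q(1)^2}=\prod_j\frac{r^2-x_j^2}{1-x_j^2}.$$

The function $t\mapsto\ln\frac{r^2-t}{1-t}$ is concave and decreasing on $[0,5/9]$, with endpoint values $\ln0.81$ and $\ln0.5725$. By (31), the $x_j^2$ lie in this interval and have mean at most $1/6=0.3\cdot\frac59$. Bounding the function by its chord gives

$$q(r)^2\geqslant q(1)^2\,\big(0.81^{0.7}\,0.5725^{0.3}\big)^{k/5}.$$

Also $\binom k{4k/5}\geqslant(5/4^{4/5})^k/(k+1)$. The right side of (34) is therefore at least $c^k/(2k^5(k+1)^2)$, with

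$$c=\frac5{4^{4/5}}\;2.35^{4/5}\,\big(0.81^{0.7}\,0.5725^{0.3}\big)^{1/5}>3.067. \tag{35}$$

*Part (b), arbitrary POVMs.* Keep $I$ for the information of random directions. Let $U$ be a product of $n$ independent Haar single-qubit unitaries, and write $\rho_U,\Delta_U,O_U$ for the conjugated operators. Place them on a uniformly random ordered set $T$ of $n$ of the $N$ qubits, with the other qubits maximally mixed. For a POVM written as in (28), the information averaged over $U$ and $T$ is $\int\mathbb E_T\,\Phi((\omega_s)_T)\,\nu(ds)$. Here $(\omega_s)_T$ is the reduced state on $T$, and

$$\Phi(\omega)=2^n\,\mathbb E_U\frac{\mathrm{Tr}[\omega\Delta_U]^2}{\mathrm{Tr}[\omega\rho_U]}.$$

The function $\Phi$ is convex, and it is continuous because $\rho$ is positive definite. It equals $I$ on pure product states. Hence $\Phi\leqslant I$ on all separable states.

We claim that the mean trace distance of $\omega_T$ from the separable states tends to zero as $N\to\infty$, uniformly over $N$-qubit states $\omega$. This follows from the conditioning argument of Brandão and Harrow [24], which we reproduce.

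Measure the qubits of $\omega$ in a random order with the six-axis POVM. Let $H_t$ be the entropy of outcome $t+1$ given the first $t$ outcomes, averaged over the order. The sequence $H_t$ is nonincreasing and lies in $[0,\ln6]$. Thus $H_t-H_{t+n-1}\leqslant\ln6/\lfloor N/n\rfloor$ for some $t\leqslant N-n$.

Take $T$ to be the qubits in positions $t+1,\ldots,t+n$, and condition on the first $t$ outcomes. The mean relative entropy between the distribution of the outcomes on $T$ and the product of its marginals is

$$nH_t-\sum_{j=0}^{n-1}H_{t+j}\leqslant\frac{n\ln6}{\lfloor N/n\rfloor}.$$

The measurement is an injective linear map on $n$-qubit operators. By Pinsker's inequality and the equivalence of norms, the conditional state on $T$ is on average $o(1)$ from the product of its marginals, at a rate that depends only on $n$. Since $\omega_T$ is the average of the conditional states, the claim follows.

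For $N$ large enough in terms of $k$, the averaged information of every POVM is therefore at most $2I$. For any nonadaptive procedure, some choice of $U$ and $T$ then gives information at most $2I$ per copy. Equations (29), (34) and (35), applied to $O_U/\Vert O\Vert_\infty$, give variance at least $3.06^k/M$ for large $k$. ∎
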